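# Lower bounds on iterations of asymptotically quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

AMS Classification: 47H09, 47H10, 47J26, 03F10

**Abstract**

Kohlenbach and Lambov bounded the number of steps which the iteration $x_{n+1}=(1-\beta_n)x_n+\beta_nf^n(x_n)$ needs to reach approximate fixed points of $f$. We construct examples which show how far their bounds can be improved.

For quasi-nonexpansive mappings whose iterates obey a fixed, sufficiently large Lipschitz bound, their rate of metastability is optimal in every uniformly convex space of dimension at least three, up to constant factors in the accuracy and in the number of iterations of the counterfunction.

For nonexpansive mappings in Hilbert space, reaching a $\delta$-fixed point can take order $1/\delta$ steps. Moreover, the residuals can stay bounded away from zero although there are $\varepsilon$-fixed points at distance $O(\varepsilon^{-2})$. Both exponents are exact for constant steps without error terms. In that case, for asymptotically nonexpansive mappings with summable sequence in inner product spaces, we replace the known quadratic bound by a linear one, and show that $\varepsilon$-fixed points at distance $o(\varepsilon^{-2})$ force the lower limit of the residuals to vanish.

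## 1 Introduction

This paper concerns the limits of an application of proof mining to metric fixed point theory. In [11], Kohlenbach and Lambov obtained uniform bounds for iterations of asymptotically quasi-nonexpansive mappings. Their method does not tell whether these bounds have the right size, and this is the question we study.

Throughout, $X$ is a real normed space, $C\subseteq X$ is nonempty and convex, and $f:C\to C$. We often write $fx$ for $f(x)$.

**Definition 1.1** *$f$ is asymptotically nonexpansive with sequence $(k_n)$ ([9]) if $0\le k_n\to0$ and each $f^n$ is $(1+k_n)$-Lipschitz. It is uniformly $l$-Lipschitzian if each $f^n$ is $l$-Lipschitz. It is quasi-nonexpansive if $\|fx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in Fix(f)$.*

**Definition 1.2** *The optimal modulus of convexity and the sets of approximate fixed points are*
$$\eta_X(\varepsilon):=\inf\{1-\|\tfrac{x+y}2\|:\|x\|=\|y\|=1,\ \|x-y\|=\varepsilon\},$$
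$$Fix_\varepsilon(x,d,f):=\{p\in C:\|x-p\|\le d,\ \|p-fp\|\le\varepsilon\}.$$

We consider Schu's version [16] of the Krasnoselski-Mann iteration, and its residuals:
$$x_{n+1}:=(1-\beta_n)x_n+\beta_nf^n(x_n),\qquad r_n:=\|x_n-f(x_n)\|. \tag{1}$$
Let $X$ be uniformly convex, $\beta_n\in[1/k,1-1/k]$ and $\sum k_n\le K$. The main theorem of [11] gives a *rate of metastability* $\Phi$, that is,
$$\forall\delta\in(0,1]\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Phi(\delta,g)\ \forall m\in[n,n+g(n)]\ (r_m\le\delta). \tag{2}$$
It applies to uniformly Lipschitzian asymptotically quasi-nonexpansive mappings with a fixed point. It also applies to asymptotically nonexpansive mappings for which $Fix_\varepsilon(x_0,d,f)\ne\emptyset$ for one $d$ and all $\varepsilon>0$. For $g\equiv0$ the bound has order $\delta^{-p}$ in $L_p$, $p\ge2$.

Our first result implies that this bound is optimal for the first class (corollary 2.1).

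**Theorem 1.3** *There are absolute constants $c\in(0,1)$ and $l\ge1$ with the following property. Let $X$ be uniformly convex with $\dim X\ge3$, let $0<\varepsilon\le c$, and let $S\subset\mathbb N$ have at most $c/\eta_X(\varepsilon)$ elements. Then there are a compact convex subset $C$ of the unit ball, a point $x_0\in C$ and a uniformly $l$-Lipschitzian quasi-nonexpansive $f:C\to C$ with $Fix(f)=\{0\}$ such that, for $\beta_n\equiv1/2$,*
$$r_n>c\varepsilon\quad\text{for all }n\in S.$$

For the second class the answer is different. We have the following examples, in which even $k_n\equiv0$.

**Theorem 1.4** *Let $k\ge2$ and let $(\beta_n)$ be any sequence in $[1/k,1-1/k]$.*

1) *For each $N\ge1$ there are a nonexpansive selfmapping $f$ of the closed unit ball of $\ell_2$, with $f(0)=0$, and a point $x_0$ of the ball such that $r_n\ge10^{-5}/(kN)$ for all $n\le N$.*

2) *There are a nonexpansive $f:\ell_2\to\ell_2$ and a point $x_0$ such that $Fix_\varepsilon(x_0,18\varepsilon^{-2},f)\ne\emptyset$ for all $\varepsilon\in(0,1]$, but $r_n\ge10^{-4}/k$ for all $n$.*

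For constant steps both examples are extremal.

**Theorem 1.5** *Let $X$ be an inner product space, let $f$ be asymptotically nonexpansive with $\sum k_n\le K$, and let $\beta_n\equiv\beta\in(0,1)$. There is a constant $c=c(\beta,K)$ such that for all $x_0,z\in C$ and $N\ge1$,*
$$\sum_{n=N}^{2N}r_n^2\le c\left(\frac{\|x_0-z\|^2}{N}+N^2\|z-fz\|^2\right).$$

**Corollary 1.6** *In the setting of theorem 1.5, let $d>0$ and $Fix_\varepsilon(x_0,d,f)\neq\emptyset$ for all $\varepsilon>0$. Then at most $(2c+1)\lceil d/\delta\rceil$ indices satisfy $r_n>\delta$. In Hilbert space, the worst case for the first $n$ with $r_n\le\delta$ has exact order $d/\delta$ as $d/\delta\to\infty$.*

**Proof** Letting $\varepsilon\to0$ and summing over dyadic blocks gives $\sum_{n\ge N}r_n^2\le2cd^2/N$. Take $N=\lceil d/\delta\rceil$. The lower bound is theorem 1.4.1, rescaled. •

**Corollary 1.7** *In the setting of theorem 1.5, let $Fix_\varepsilon(x_0,d(\varepsilon),f)\ne\emptyset$ for all small $\varepsilon>0$, where $d(\varepsilon)=o(\varepsilon^{-2})$. Then $\liminf r_n=0$. This fails with $O(\varepsilon^{-2})$ in place of $o(\varepsilon^{-2})$.*

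**Proof** Theorem 1.5 gives $\min_{N\le n\le2N}r_n^2\le c(d(\varepsilon)^2/N^2+N\varepsilon^2)$. Choose $N=N(\varepsilon)$ with $(1+d(\varepsilon))/N\to0$ and $N\varepsilon^2\to0$. The counterexample is theorem 1.4.2. •

The closest earlier results are [11] and its extensions to geodesic spaces [12, 13]. In Hilbert space they yield a quadratic bound for the first approximate fixed point. We know of no earlier subquadratic bound for (1), and of no matching lower bound. Computability obstructions for the convergence of the iterates themselves, as opposed to the residuals, are studied in [15].

For the ordinary iteration, with $f$ nonexpansive and $f$ in place of $f^n$, the quadratic bound of Baillon and Bruck [1, 6] is sharp [4]. For that iteration, Borwein, Reich and Shafrir [3] proved that $r_n\to\inf_x\|x-fx\|$; see [10] for a quantitative form. Theorem 1.4.2 shows that their theorem fails for (1). In particular, the uniform distance bound $d$ in [11] cannot simply be dropped.

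Some of our tools come from elsewhere. Sums of plane rotations about increasingly remote centres go back to Edelstein [7]. Prescribing orbits and then applying Kirszbraun's theorem is the method of Genel and Lindenstrauss [8]. Reading averaged iterations as sums of Bernoulli variables is an idea from [1, 6].

## 2 Consequences for the extraction of uniform bounds

This section uses only the statement of theorem 1.3. Put $h(n):=n+1+g(n+1)$. Recall that $\eta_X$ is a modulus of uniform convexity and that $\eta_X(\varepsilon)/\varepsilon$ is nondecreasing [14, section 1.e]. For the data of theorem 1.3, theorem 4.1 and remark 4.5 of [11] give the bound
$$h^i(0),\qquad i=\lfloor12/\eta_X(c_l\delta)\rfloor,$$
where $c_l>0$ depends only on $l$.

**Corollary 2.1** *Let $X,c,l$ be as in theorem 1.3. Suppose that $\Phi$ satisfies (2), with $\beta_n\equiv1/2$, for all $C$, $x_0$ and $f$ of the kind described there. Then, for $0<\delta\le c^2$ and every nondecreasing $g$,*
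$$\Phi(\delta,g)\ge h^i(0),\qquad i=\lfloor c/\eta_X(\delta/c)\rfloor-1.$$
*No rate of convergence for $r_n\to0$ is valid for all these data.*

**Proof** Apply the theorem with $\varepsilon=\delta/c$ and $S=\{n_0,\dots,n_i\}$, where $n_j=h^j(0)$. If $n_j<n\le n_{j+1}$, then $n+g(n)\ge n_{j+1}$. So $[n,n+g(n)]$ meets $S$ for every $n\le n_i$. For the last claim take $S=\{N\}$ with $N$ arbitrarily large. •

Thus the passage from convergence to metastability, the iteration of $g$, and the exponent $p$ in $L_p$, $p\ge2$, are all forced by the hypotheses of [11].

## 3 Some helpful lemmata

In this section we are in the setting of theorem 1.5. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$ and $K$. Put
$$d:=\|x_0-z\|,\quad\varepsilon:=\|z-fz\|,\quad\Theta_N:=d^2/N+N^2\varepsilon^2,$$
$$y_n:=f^nx_n,\qquad v_n:=y_n-x_n.$$
Let $l_n$ be the least Lipschitz constant $\ge1$ of $f^n$. Multiplying the inequalities $l_n\le l_jl_{n-j}$, $0\le j\le n$, gives the second of the bounds
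$$\prod_n l_n\le e^K,\qquad l_n\le e^{2K/(n+1)}. \tag{3}$$
For a convex combination $\bar u=\sum\alpha_su_s$ we use the identity
$$\sum\alpha_s\|u-u_s\|^2=\|u-\bar u\|^2+\sum\alpha_s\|u_s-\bar u\|^2. \tag{4}$$

The first lemma is well known; compare [5].

**Lemma 3.1** *For $x,y\in C$, $t\in[0,1]$ and $u=(1-t)x+ty$,*
$$\|f^nu-(1-t)f^nx-tf^ny\|^2\le l_n^2\|x-y\|^2-\|f^nx-f^ny\|^2.$$

**Proof** By (4), the left side equals
$$(1-t)\|f^nu-f^nx\|^2+t\|f^nu-f^ny\|^2-t(1-t)\|f^nx-f^ny\|^2.$$
This is at most $t(1-t)$ times the right side, which is nonnegative. •

**Lemma 3.2** $\sum_{n<N}\|v_n\|^2\lesssim N\Theta_N$.

**Proof** For $m\in\mathbb Z$ put $z_m=f^{\max(m,0)}z$, so that $\|z_m-z_{m'}\|\le e^K\varepsilon|m-m'|$. Let $\xi_j$ be independent Bernoulli variables with mean $\beta$. For $0\le n\le N$ put
$$M_n=\Big\lceil\beta\sum_{j<N}j\Big\rceil-\sum_{n\le j<N}j\xi_j,\qquad a_n^2=\mathsf E\|x_n-z_{M_n}\|^2.$$
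Then $M_{n+1}=M_n+n\xi_n$, and $M_{n+1}$ is independent of $\xi_n$. The vector $f^{n\xi_n}z_{M_n}-z_{M_{n+1}}$ vanishes if $M_n\ge0$, and has norm at most $e^Kn\varepsilon$ otherwise. By (4) and Minkowski's inequality,
$$a_{n+1}^2+\beta(1-\beta)\|v_n\|^2=\mathsf E\|f^{n\xi_n}x_n-z_{M_{n+1}}\|^2\le(l_na_n+\tau_n)^2,$$
where $\tau_n=e^Kn\varepsilon\,\mathsf P(M_n<0)^{1/2}$.

Since $\mathsf EM_n\ge\beta n(n-1)/2$, Hoeffding's inequality gives
$$\mathsf P(M_n<0)\le\exp\big(-\beta^2n^2(n-1)^2/(2N^3)\big).$$
Hence $\sum\tau_n\lesssim N^{3/2}\varepsilon$. Also $\mathsf EM_0^2\lesssim N^3$, so $a_0\lesssim d+N^{3/2}\varepsilon$.

Finally, $b_n:=(a_n^2+\beta(1-\beta)\sum_{j<n}\|v_j\|^2)^{1/2}$ satisfies $b_{n+1}\le l_nb_n+\tau_n$. By (3), $b_N\lesssim d+N^{3/2}\varepsilon$. •

We now construct a Lyapunov function. It compares $x_n$ with long pieces of the $f$-orbits of earlier iterates.

Put $x_n=y_n=x_0$ for $n<0$, and $\pi_s=\beta(1-\beta)^{s-1}$ for $s\ge1$. Then $x_n=\sum_s\pi_sy_{n-s}$. Let $A\ge1$ and let $N\ge2A$ be an integer. Until $A$ is fixed, implicit constants are independent of it. Define probability weights by
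$$w_a=w_0\theta^a\prod_{b=1}^al_b^{-2}\quad(0\le a\le N),\qquad\theta=e^{-(A+4K)/N},$$
and write $\mathbb E$ for the mean over $a$. The weights decrease, and $w_a\le w_0e^{-Aa/N}$. For $a\le N/A$ we have $w_a\ge e^{-1-6K}w_0$. Therefore
$$w_al_a^2=\theta w_{a-1},\qquad w_a\asymp A/N\ \ (a\le N/A),\qquad L:=\mathbb El_a^2=1+O(A/N). \tag{5}$$
Put
$$q_n=\mathbb Ef^ax_n,\quad p_n=\sum_s\pi_sq_{n-s},\quad\bar v_n=(q_{n+1}-q_n)/\beta,\quad\tilde v_n=q_n-p_n.$$
Then $\|\bar v_n\|^2\le L\|v_n\|^2$, and
$$\tilde v_{n+1}=(1-\beta)\tilde v_n+\beta\bar v_n,\qquad \tilde v_n=\sum_s\pi_s\bar v_{n-s}. \tag{6}$$
For $n\ge N$ define
$$\begin{aligned}
V_n&=\sum_s\pi_s\|x_n-y_{n-s}\|^2,\\
W_n&=\sum_s\pi_s\mathbb E\|x_n-f^ax_{n-s}\|^2,\\
U_n&=\mathbb E\,l_a^2\|x_n-f^{n-a}x_n\|^2,\\
G_n&=W_n-V_n+(1-\beta)\|\tilde v_n\|^2,\\
D_n&=\|v_n-\tilde v_n\|^2+(1-\beta)\|\bar v_n-\tilde v_n\|^2+\big(L\|v_n\|^2-\|\bar v_n\|^2\big).
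\end{aligned}$$
Error terms will be measured by
$$m_n=\sum_ss\pi_s\Big(\sum_{j=n-s}^n\|v_j\|\Big)^2.$$
Each of $\|v_n\|^2$, $\|\tilde v_n\|^2$ and $V_n$ is $O(m_n)$. By Cauchy-Schwarz and lemma 3.2, $\sum_{j\le n}m_j\lesssim n\Theta_n$ for $n\ge1$.

**Lemma 3.3** *For $n\ge2N$ we have $U_n\le G_n+O(Am_n/N)$ and*
$$G_{n+1}+\beta(1-\beta)D_n\le\Big(1-\frac{\beta A}{2N}\Big)G_n+O(Am_n/N). \tag{7}$$

**Proof** By (4),
$$U_n=\sum_a\sum_sw_al_a^2\pi_s\|f^{n-a}x_n-y_{n-s}\|^2-LV_n.$$
If $s\le a$, then $y_{n-s}=f^{n-a}f^{a-s}x_{n-s}$. Moreover $l_{n-a}^2\le e^{4K/N}$ by (3), and $w_al_a^2\le\theta w_{a-s}$ by (5). These terms therefore contribute at most $e^{-A/N}W_n$.

If $s>a$, then
$$\|f^{n-a}x_n-y_{n-s}\|\le e^K\|x_n-x_{n-a}\|+\|y_{n-a}-y_{n-s}\|\lesssim\sum_{j=n-s}^n\|v_j\|.$$
For each $s$ there are at most $s$ such $a$, so these terms contribute $O(w_0m_n)$. Since $L\ge1$ and $e^{-A/N}\le1-A/(2N)$, we obtain
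$$U_n\le\Big(1-\frac A{2N}\Big)W_n-V_n+O(Am_n/N). \tag{8}$$
This implies the first claim.

Next, use $x_{n+1}=x_n+\beta v_n=y_n-(1-\beta)v_n$ and (6). Expanding squares gives the identities
$$\begin{aligned}
V_{n+1}&=(1-\beta)V_n+\beta(1-\beta)\|v_n\|^2,\\
W_{n+1}&=(1-\beta)W_n+\beta\,\mathbb E\|y_n-f^ax_n\|^2+\beta(1-\beta)\big(\|\tilde v_n\|^2-\|v_n-\tilde v_n\|^2\big),\\
\|\tilde v_{n+1}\|^2&=(1-\beta)\|\tilde v_n\|^2+\beta\|\bar v_n\|^2-\beta(1-\beta)\|\bar v_n-\tilde v_n\|^2.
\end{aligned}$$
Since $\mathbb E\|y_n-f^ax_n\|^2\le U_n$, they yield
$$G_{n+1}-G_n+\beta(1-\beta)D_n\le\beta(U_n-W_n+V_n)+(L-1)\|v_n\|^2.$$
Now (7) follows from (5), (8) and $W_n\ge G_n-\|\tilde v_n\|^2$. •

**Lemma 3.4** *Put $\rho_n=\max_{0\le b\le n}\|x_n-f^bx_n\|$. Then $\rho_n^2\lesssim\Theta_n$ for $n\ge1$. For a suitable $A=A(\beta,K)$ and all $N\ge2A$,*
$$\sum_{n=2N}^{4N}D_n\lesssim\Theta_N.$$

**Proof** Let $2N\le n\le5N$. The triangle inequality gives
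$$-O(m_n)\le G_n\lesssim\rho_n^2+m_n. \tag{9}$$
Put $B=\lfloor N/(2A)\rfloor$. For $a,b\le B$,
$$\|x_n-f^bx_n\|\le\|x_n-f^{n-a}x_n\|+e^K\|f^{n-a-b}x_n-x_n\|.$$
Squaring, averaging uniformly over $a\le B$ and using (5), we get $\|x_n-f^bx_n\|^2\lesssim U_n$. Every $b\le n$ is a sum of $O(A)$ integers from $[0,B]$. Hence $\rho_n^2\lesssim A^2U_n$.

Given $n\ge 8A+12$, take $N=\lfloor n/4\rfloor$. Choose $n_0\in[2N,3N]$ with $m_{n_0}\lesssim\Theta_n$. Iterating (7) from $n_0$ to $n$, and using (9) and the first claim of lemma 3.3, gives
$$\rho_n^2\le c_1A^2e^{-\beta A/2}\rho_{n_0}^2+c_1A^3\Theta_n,$$
with $c_1$ independent of $A$.

Fix $A$ so that $c_1A^2e^{-\beta A/2}\le1/6$. As $\Theta_{n_0}\le3\Theta_n$, induction on $n$ proves $\rho_n^2\lesssim\Theta_n$. The boundedly many initial cases follow from lemma 3.2 and $\rho_n\lesssim\|x_n-z\|+n\varepsilon$.

For $1\le j\le n$ we now have $\|v_j\|^2\le\rho_j^2\lesssim(n-j+1)\Theta_n$, so $m_n\lesssim\Theta_n$. By (9), $|G_n|\lesssim\Theta_N$ on $[2N,5N]$. Summing (7) proves the second claim. •

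## 4 Main results

The two constructions use the following extension theorems; see [2, chapter 1]. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane). A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ extends to a nonexpansive selfmapping of $H$ (Kirszbraun).

**Proof of theorem 1.3** All implicit constants in this proof are absolute, and $\varepsilon$ is below a small absolute constant. We make the iteration move back and forth along an almost flat arc of the unit sphere.

*Step 1: coordinates.* Choose unit vectors $a_\pm$ at distance $\varepsilon$ whose midpoint $o$ satisfies $\kappa:=1-\|o\|\le2\eta_X(\varepsilon)$. Note that $\kappa\le\varepsilon/2$. Put $b=(a_+-a_-)/8$ and $\nu(t)=\|o+tb\|$.

The function $\nu$ is convex, with $\nu(\pm4)=1$ and $\nu(0)=1-\kappa$. Hence $\nu\ge1-2\kappa$ on $\mathbb R$, $\nu\le1$ on $[-4,4]$, and $\nu$ is $2\kappa$-Lipschitz on $[-3,3]$. By Hahn-Banach there is a functional $\xi$ of norm one with $\xi(b)=0$ and $\xi(o)\ge1-2\kappa$.

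Since $\dim X\ge3$, there is $b'\in\ker\xi$ with $\|b'\|=\operatorname{dist}(b',\mathbb Rb)=\|b\|$. Then $\|tb+sb'\|\asymp\varepsilon(|t|+|s|)$. We use $(t,s)$ as coordinates on
$$Q=\{o+tb+sb':|t|\le3,\ 0\le s\le3\}.$$
Let $C$ be the intersection of the cone $\mathbb R_+Q$ with the closed unit ball.

*Step 2: a retraction.* Put
$$J_j=4^{-j}[0.8,1],\qquad J=\{0\}\cup\bigcup_{j\ge0}J_j,\qquad Z=[-2,0]\cup\bigcup_{j\ge1}4^{-j}[5,8].$$
The function $\psi(t)=\operatorname{dist}(t,Z)$ satisfies $\psi(t)\ge t/4$ on $J$.

Define $\gamma:J\to Z$ by $\gamma(0)=0$ and by the increasing affine bijections $J_0\to[-2,0]$ and $J_j\to4^{-j}[5,8]$, $j\ge1$. It is Lipschitz, and $|\gamma(t)|\le10t$.

On a subset of $Q$ define
$$\hat\gamma(t,0)=\gamma(t)\quad(t\in J),\qquad\hat\gamma(t',\psi(t'))=t'\quad(|t'|\le3).$$
For such $t,t'$ we have $|t-t'|+\psi(t')\ge t/4$ and $|\gamma(t)-t'|\le11t+|t-t'|$. So $\hat\gamma$ is well defined and $O(1)$-Lipschitz in the coordinates. Extend it to $Q$, and truncate its values to $[-3,3]$.

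Then $F=(\hat\gamma,\psi\circ\hat\gamma)$ is an $O(1)$-Lipschitz retraction of $Q$ onto the graph of $\psi$. Define
$$f_1(\alpha u)=\alpha\|u\|\frac{F(u)}{\|F(u)\|}\qquad(\alpha\ge0,\ u\in Q).$$
This mapping preserves norms, and $f_1^2=f_1$. On $Q$ the functional $\xi$ is constant and at least $1/2$, and norms lie in $[1/2,2]$. Hence $|\alpha-\alpha'|$ and $\alpha'\|u-u'\|$ are both $O(\|\alpha u-\alpha'u'\|)$. Thus $f_1:C\to C$ is $l$-Lipschitz with an absolute constant $l$.

*Step 3: the orbit.* For $t\in J$ and $x=\alpha(o+tb)$ we have
$$f_1x=\alpha\lambda(t)(o+\gamma(t)b),\qquad\lambda(t):=\frac{\nu(t)}{\nu(\gamma(t))}=1+O(\kappa t).$$
Therefore
$$\frac{x+f_1x}2=\alpha\,\frac{1+\lambda(t)}2\,(o+\phi(t)b),$$
where
$$\phi(t):=\frac{t+\lambda(t)\gamma(t)}{1+\lambda(t)}=\frac{t+\gamma(t)}2+O(\kappa t).$$
At the endpoints of $J_j$, $j\ge1$, the main term takes the values $2.9\cdot4^{-j}$ and $4.5\cdot4^{-j}$. At the endpoints of $J_0$ it takes the values $-0.6$ and $0.5$. By continuity,
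$$\phi(J_j)\supseteq J_{j-1}\quad(j\ge1),\qquad\phi(J_0)\supseteq[0,1/4].$$

Let $T=\{2\}\cup\{2\lceil n/2\rceil:n\in S,\ n\ge1\}$. For $1\le n\le\max T$, let $j(n)$ be the distance from $n$ to the first element of $T$ that is $\ge n$. As $T$ contains only even numbers, we can choose, going backwards, points $t_n\in J_{j(n)}$ with $\phi(t_n)=t_{n+1}$. They satisfy $\sum t_n\le\frac43(|S|+1)$.

Start at $x_0=x_1=o+t_1b$. The iteration for $f_1$ gives $x_n=\alpha_n(o+t_nb)$ with
$$\alpha_n\ge1-O(\kappa(|S|+1))\ge1/2,$$
provided $c$ is small.

If $n\in S\cup\{1\}$ and $n\ge1$, then $j(n)\le1$, so $|t_n-\gamma(t_n)|\ge1/16$. Applying $\xi$ to $x_n-f_1x_n$ gives $|1-\lambda(t_n)|\lesssim\|x_n-f_1x_n\|$. Consequently
$$\varepsilon\lesssim|t_n-\gamma(t_n)|\,\|b\|\lesssim\|x_n-f_1x_n\|.$$
This also covers $n=0$. After decreasing $c$, these residuals exceed $c\varepsilon$.

Finally put $f=\sigma f_1$ with $0<\sigma<1$. Then $f^n=\sigma^nf_1$ for $n\ge1$, and $\|fx\|=\sigma\|x\|$. So $f$ is uniformly $l$-Lipschitzian and quasi-nonexpansive, with $Fix(f)=\{0\}$. The finitely many strict inequalities persist for $\sigma$ close to $1$. •

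**Proof of theorem 1.4** We begin with part 2. Along each orbit segment $x_n,fx_n,\dots,f^nx_n$, one component will run through a loop of unit vectors and return to its starting point. This makes $r_n$ large, and averaging $x_n$ with $f^nx_n$ does not shrink that component. A second component contracts just enough to allow loops of different lengths.

*Step 1: the contracting component.* Let $M$ range over $1,2,4,\dots$. Let $H_1$ be the space of square summable complex sequences $(\xi_M)$, regarded as a real Hilbert space. Put
$$\lambda_M=\exp(-M^{-2}+iM^{-3/2}),\qquad(R\xi)_M=\lambda_M(\xi_M+M)-M.$$
Since $M|\lambda_M-1|\le2M^{-1/2}$, this defines an affine nonexpansive mapping $R:H_1\to H_1$.

Let $\xi^n$ be the iteration (1) for $R$, starting at $0$. Fix $M$, and write $\lambda=\lambda_M$ and $\mu_j=1-\beta_j+\beta_j\lambda^j$. Then
$$u(n,a):=(R^a\xi^n)_M+M=M\lambda^a\prod_{j<n}\mu_j.$$

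We claim that if $1\le n<m$, $0\le a\le n$ and $0\le b-a\le m-n$, then, with $\sigma:=10^{-4}/k$,
$$\|R^a\xi^n-R^b\xi^m\|^2-\|R^{a+1}\xi^n-R^{b+1}\xi^m\|^2\ge2\pi\sigma^2/n. \tag{10}$$

Every coordinate contributes nonnegatively, so it suffices to use the one with $n\le M<2n$. For $j\le M$,
$$|\mu_j|\ge\operatorname{Re}\lambda^j\ge e^{-1/M}\cos(M^{-1/2})\ge e^{-2/M}.$$
Hence $|u(n,a)|\ge e^{-3}M$. Write $u(m,b)=\omega\,u(n,a)$, where $\omega=\lambda^{b-a}\prod_{n\le j<m}\mu_j$.

Case 1: $m-n\ge\sqrt M/8$. For $j\ge n$ we have $|\mu_j|\le1-(1-|\lambda|^j)/k\le1-1/(4kM)$. Therefore $1-|\omega|\ge1/(64k\sqrt M)$.

Case 2: $m-n<\sqrt M/8$. Then $M>64$ and $m\le2M$. Since $0\le\arg\mu_j\le jM^{-3/2}$ for $j<m$, we get
$$\frac38\ge\arg\omega\ge\arg\mu_n\ge\operatorname{Im}\mu_n\ge\frac1{8k\sqrt M}.$$
Hence $|1-\omega|\ge\sin\arg\omega\ge1/(16k\sqrt M)$.

In both cases the left side of (10) is at least
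$$(1-|\lambda|^2)\,|u(n,a)|^2\,|1-\omega|^2\ge\frac1{2M^2}\cdot\frac{M^2}{e^6}\cdot\frac1{4096k^2M}\ge\frac{2\pi\sigma^2}n.$$

*Step 2: the loops.* Let $(e_j)$ be the standard basis of $\ell_2(\mathbb Z)$. For $n\ge1$ and $0\le a\le n$ put
$$\chi(n,a)=\cos\frac{\pi a}{2n}\,e_a+\sin\frac{\pi a}{2n}\,e_{a-n},\qquad P(n,a)=(R^a\xi^n,\sigma\chi(n,a)).$$
Each $\chi(n,a)$ is a unit vector with nonnegative coordinates, and $\chi(n,0)=\chi(n,n)=e_0$. In $H=H_1\oplus\ell_2(\mathbb Z)\cong\ell_2$ prescribe
$$f(P(n,a))=P(n,a+1)\quad(a<n),\qquad f(\xi,0)=(R\xi,0)\quad(\xi\in H_1).$$

We check that this prescription is nonexpansive, and hence well defined. For pairs containing a point $(\xi,0)$ this is clear.

Consider $P(n,a)$ and $P(m,b)$ with $a<n$, $b<m$ and $n\le m$. If $\chi(n,a)\perp\chi(m,b)$, the distance of the second components cannot increase, because the new inner product is nonnegative.

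Otherwise $a=b$ or $a-n=b-m$. For $n=m$ the two index pairs then coincide, so assume $n<m$. The vector $\chi(n,a+1)$ is within $\pi/(2n)$ of the right shift of $\chi(n,a)$, and likewise for $m$. So the squared distance of the second components increases by at most $2\pi\sigma^2/n$. By (10), the first components compensate for this.

Extend $f$ to $H$ by Kirszbraun's theorem.

*Step 3: the iteration.* Start at $x_0=x_1=(0,\sigma e_0)$. By induction, $x_n=(\xi^n,\sigma e_0)$ and $f^nx_n=(R^n\xi^n,\sigma e_0)$.

For $n\ge2$ we have $\chi(n,1)\perp e_0$, so $r_n\ge\sigma$. Also $r_0=r_1\ge|1-\lambda_1|>\sigma$.

Given $\varepsilon\in(0,1]$, put $Y=9\varepsilon^{-2}$. Let $z=(\xi,0)$, where $\xi_M=-M$ for $M\le Y$ and $\xi_M=0$ otherwise. Then
$$\|z-x_0\|\le2Y,\qquad\|z-fz\|^2\le\sum_{M>Y}4/M\le8/Y\le\varepsilon^2.$$
This proves part 2.

For part 1, retain only the coordinates $M<2N$ and the points $P(n,a)$ with $n\le N$. The same proof gives $r_n\ge\sigma$ for $n\le N$. Now $p=((-M)_M,0)$ is a fixed point, with $\|x_0-p\|\le3N$. Translate $p$ to $0$, scale by $1/(3N)$, and restrict to the unit ball. •

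**Proof of theorem 1.5** We use the notation of section 3, with $A$ fixed as in lemma 3.4. That lemma gives $r_n^2\lesssim\Theta_n$ for each single $n\ge1$. It therefore suffices to prove, for large $N$, that
$$\sum_{n\in I}r_n^2\lesssim\Theta,\qquad\text{where }I=[2N,4N],\quad\Theta=\Theta_N.$$

For families of vectors indexed by $(n,a)$, possibly independent of $a$, write $u\approx u'$ if
$$\sum_{n\in I}\mathbb E\|u-u'\|^2\lesssim\Theta.$$
We may apply any power of $f$ to both sides of such a relation between points of $C$.

Lemma 3.4 also shows the following. If $N\le n\le5N$, $b\lesssim N$ and $\|u-x_n\|\lesssim\sqrt\Theta$, then $\|f^bu-x_n\|\lesssim\sqrt\Theta$. Thus all differences occurring below are pointwise $O(\sqrt\Theta)$. Since $A$ is fixed, $w_a\asymp1/N$ for all $a\le N$. In our estimates we may therefore shift $n$ by a bounded amount, or replace $a$ by $a+1$: the new boundary terms contribute $O(\Theta)$.

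*Step 1: the powers $f^a$ act almost as translations along the iteration.* The bound on $\sum D_n$ and (6) give
$$v_n\approx\tilde v_n\approx\bar v_n,\qquad v_{n+1}\approx v_n. \tag{11}$$
Put $\Delta_{n,a}=(f^ax_{n+1}-f^ax_n)/\beta$. Then $\mathbb E\Delta_{n,a}=\bar v_n$, and
$$L\|v_n\|^2-\|\bar v_n\|^2=\mathbb E\big(l_a^2\|v_n\|^2-\|\Delta_{n,a}\|^2\big)+\mathbb E\|\Delta_{n,a}-\bar v_n\|^2.$$
Both terms on the right are nonnegative. Hence
$$\Delta_{n,a}\approx v_n,\qquad\sum_{n\in I}\mathbb E\big(l_a^2\|v_n\|^2-\|\Delta_{n,a}\|^2\big)\lesssim\Theta. \tag{12}$$

Write $1/\beta=\nu+t$ with $\nu\in\mathbb N$ and $0\le t<1$. By (11), $y_n\approx(1-t)x_{n+\nu}+tx_{n+\nu+1}$. Lemma 3.1 and (12) then give
$$f^ay_n\approx(1-t)f^ax_{n+\nu}+tf^ax_{n+\nu+1}\approx f^ax_n+v_n.$$
In other words,
$$\zeta_{n,a}:=f^ay_n-f^ax_n-v_n\approx0. \tag{13}$$

*Step 2: the powers beyond $n$ do the same.* Put $\Delta'_{n,a}=\Delta_{n,n+a+1}$. Then
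$$\begin{aligned}\beta\Delta'_{n,a}&=f^ay_{n+1}-f^{a+1}y_n\\
&=\beta\Delta_{n,a}+(v_{n+1}-v_n)+(\zeta_{n+1,a}-\zeta_{n,a})+(f^ay_n-f^{a+1}y_n).\end{aligned} \tag{14}$$
We claim that
$$\sum_{n\in I}\mathbb E\langle\Delta'_{n,a}-v_n,v_n\rangle=O(\Theta). \tag{15}$$
We treat the four terms of (14) in turn.

- We have $2\langle\bar v_n-v_n,v_n\rangle=\|\bar v_n\|^2-\|v_n\|^2-\|\bar v_n-v_n\|^2$. The sum is $O(\Theta)$, by lemma 3.4 and $L=1+O(1/N)$.
- We have $2\langle v_{n+1}-v_n,v_n\rangle=\|v_{n+1}\|^2-\|v_n\|^2-\|v_{n+1}-v_n\|^2$. The sum is $O(\Theta)$ by telescoping and (11).
- Summation by parts in $n$, followed by Cauchy-Schwarz, (11) and (13), bounds the sum of $\mathbb E\langle\zeta_{n+1,a}-\zeta_{n,a},v_n\rangle$ by $O(\Theta)$.
- The weights $w_a$ decrease, so summation by parts in $a$ gives $\|\mathbb E(f^ay_n-f^{a+1}y_n)\|\lesssim w_0\sqrt\Theta$. The last term thus contributes $O(\Theta/N)$ for each $n$.

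This proves (15). Now
$$\|\Delta'_{n,a}-v_n\|^2+\big(\|v_n\|^2-\|\Delta'_{n,a}\|^2\big)=-2\langle\Delta'_{n,a}-v_n,v_n\rangle.$$
By (3), the bracket on the left is at least $-O(\Theta/N)$. So (15) yields
$$\Delta'_{n,a}\approx v_n,\qquad\sum_{n\in I}\mathbb E\big(\|v_n\|^2-\|\Delta'_{n,a}\|^2\big)\lesssim\Theta. \tag{16}$$

Inserting (11), (12), (13) and (16) into (14) gives $f^{a+1}y_n\approx f^ay_n$. By (13), $f^{a+1}x_n\approx f^ax_n$. Applying $f^{n-a}$ and $f^{n-a-1}$, we obtain
$$f^{n+1}x_n\approx y_n\approx f^{n-1}x_n. \tag{17}$$

*Step 3: return to the iterates.* Let $b$ be $n$ or $n+1$. Then
$$\beta\|\Delta'_{n,a}\|\le l_{n+a+1-b}\,\|f^bx_{n+1}-f^bx_n\|.$$
The quantities $\mathbb El_a^2$, $\mathbb El_{a+1}^2$ and $l_b^2$ are all $1+O(1/N)$. Hence (16) implies
$$\sum_{n\in I}\big(l_b^2\|x_{n+1}-x_n\|^2-\|f^bx_{n+1}-f^bx_n\|^2\big)\lesssim\Theta.$$
Put $u_n=tx_n+(1-t)x_{n+1}$. Lemma 3.1, (17) and (11) give
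$$f^bu_n\approx ty_n+(1-t)y_{n+1}\approx x_n+\beta(\nu+1)v_n\approx x_{n+\nu+1}.$$
This holds for both values of $b$, so
$$fx_{n+\nu+1}\approx f^{n+1}u_n\approx x_{n+\nu+1}.$$
Shifting $n$ gives $\sum_{n\in I}r_n^2\lesssim\Theta$. •

**Concluding remarks:**

1) The first $N$ steps of (1) use order $N^2$ evaluations of $f$. In the setting of corollary 1.6, the worst-case cost of reaching a $\delta$-fixed point is therefore of exact order $(d/\delta)^2$ evaluations. The bound of [11] gives $(d/\delta)^4$.

2) The mappings of theorem 1.3 are also asymptotically nonexpansive, since $f^n=\sigma^nf_1$. The corresponding sum $\sum k_n$ is finite but is not bounded independently of $S$. So there is no conflict with theorem 1.5.

3) The examples use no error terms, and hence also apply to the iterations with error terms in [11]. Theorem 1.5 is proved only for constant steps without error terms, in inner product spaces. We do not determine the exact exponent for asymptotically nonexpansive mappings in $L_p$, $p\ne2$.
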